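# Estimating a quantile from a few order statistics of each subsample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let an i.i.d. sample from an unknown continuous distribution be split into $k$ subsamples of size $m$, each of which reports only its order statistics of the same $\ell$ ranks. We ask which ranks should be reported in order to estimate a given quantile at which the density is positive. For fixed $m$ and $k\to\infty$, we find the nonparametric variance bound and attain it. Relative to the variance of the full sample quantile, the bound tends (as $m\to\infty$) to $\pi/2$ when the subsample quantile is reported alone, and to $\int_0^1(1-x^4)^{-1/2}dx\approx1.311$ when its neighbour is added. For each fixed $\ell\ge2$, its minimum over all choices of ranks exceeds 1 asymptotically by an explicit constant times $(\log^2m/m)^{(\ell-1)/(2\ell-1)}$, and the optimal gaps between ranks are asymptotically in geometric progression. We also show that two suitably spaced order statistics per subsample reproduce the full sample quantile to first order whenever $k$ and $m$ both tend to infinity, at any relative rate.

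## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a continuous distribution function $F$. Fix $\alpha\in(0,1)$, let $q$ be the $\alpha$ quantile of $F$, and put $\sigma^2=\alpha(1-\alpha)$. When $F'(q)=f(q)>0$, the sample quantile $\widehat q_n$ satisfies

$$\sqrt n(\widehat q_n-q)\xrightarrow{d}\mathcal N\left(0,\sigma^2/f^2(q)\right).\tag{1}$$

Knight and Bassett (n.d.) study estimators built from the quantiles of subsamples, partly because such summaries are sometimes all that is released. For a fixed number $k$ of subsamples they prove a convolution theorem, and observe that averaging recovers (1).

The position is less satisfactory when $k$ is large. Because of bias, averaging fails in general once $k$ exceeds order $\sqrt n$ (Volgushev, Chao and Cheng, 2019). The limit theorem of Minsker and Strawn (2017) for robust merging rules needs a similar growth condition. A quantile of the subsample quantiles (Rousseeuw and Bassett, 1990; Humbert *et al.*, 2023) can be centred for any $k$, but with many large subsamples it multiplies the variance by $\pi/2$.

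These methods use one order statistic from each subsample. Here we let every subsample release the same $\ell$ order statistics, and ask which ones they should be and how much is then lost. Throughout, $n=km$ and the subsamples are disjoint and of equal size $m$.

Section 2 gives the best possible variance ratio $v(R)$ for a set of ranks $R$, when $m$ is fixed and $k\to\infty$. Section 3 finds its limit as $m\to\infty$ for neighbouring ranks. For the median, the two middle observations turn out to be worth more than all nine deciles. The same section shows that two order statistics recover (1) whenever $k,m\to\infty$. Section 4 contains the main result, the exact asymptotics of $\min_Rv(R)-1$ for each fixed $\ell\ge2$ and a description of all asymptotically optimal choices of ranks. Section 5 comments on non-standard conditions and on the scope of the results.

## 2 The information in reported order statistics

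In parametric models, the choice of a few order statistics goes back to Mosteller (1946), and their Fisher information is well understood (Zheng and Gastwirth, 2000). The closest nonparametric work is on ranked set sampling. Huang (1997) proves efficiency of maximum likelihood for balanced samples with one measurement per set, and Ghosh and Tiwari (2008) estimate $F$ from several measurements per set. We need the efficiency bound in a form that can be optimized over the ranks.

Call $R=\{r_1<\dots<r_\ell\}\subset\{1,\dots,m\}$ the *design*. Subsample $j$ reports its order statistics $Y_j=(Y_{j1},\dots,Y_{j\ell})$ of these ranks. Put $r_0=0$, $r_{\ell+1}=m+1$ and $d_i=r_{i+1}-r_i$. Let $U=(U_1,\dots,U_\ell)$ be the corresponding order statistics of $m$ uniform variables, with $U_0=0$ and $U_{\ell+1}=1$. We call $(U_i,U_{i+1})$ the $i$th cell, and write $b_j$ for the density of the uniform order statistic of rank $j$.

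Let $G$ be absolutely continuous on $[0,1]$, with $G(0)=G(1)=0$ and $G'\in L^2$. Write $G[u,u']=(G(u')-G(u))/(u'-u)$ and define

$$I(G)=\sum_{i=1}^{\ell}E\,G'(U_i)^2+\sum_{i=0}^{\ell}(d_i-1)E\,G[U_i,U_{i+1}]^2,\qquad v(R)=\frac m{\sigma^2}\sup_{G\ne0}\frac{G(\alpha)^2}{I(G)}.\tag{2}$$

Given $U$, the $d_i-1$ unreported observations in cell $i$ are uniform on it. Jensen's inequality therefore gives

$$(d_i-1)E\,G[U_i,U_{i+1}]^2\le\sum_{r_i<j<r_{i+1}}\int G'^2b_j.\tag{3}$$

In particular $I(G)\le m\int G'^2$, so the supremum in (2) may be restricted to $G\in C_c^\infty(0,1)$.

An estimator is *rank-based* if it selects one of the reported values by a rule that depends only on their ordering. For such an estimator $\widetilde q_n$, the law of $F(\widetilde q_n)$ is the same for all continuous $F$.

**THEOREM 1.** Fix $m$ and $R$, and let $k\to\infty$. Then $v(R)<\infty$ and the following hold.

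(a) Assume $F'(q)=f(q)>0$. If an estimator $\widetilde q_n$ based on $Y_1,\dots,Y_k$ is regular along the paths $F_t=F+tG(F)$, $G\in C_c^\infty(0,1)$, then

$$\sqrt n(\widetilde q_n-q)\xrightarrow{d}(W+V)/f(q),$$

where $W\sim\mathcal N(0,\sigma^2v(R))$ and $V$ is independent of $W$. For arbitrary estimators based on $Y_1,\dots,Y_k$, the local asymptotic minimax value of $nE(\widetilde q_n-q)^2$ is at least $\sigma^2v(R)/f^2(q)$.

(b) There is a rank-based estimator with $\sqrt n(F(\widetilde q_n)-\alpha)\xrightarrow{d}\mathcal N(0,\sigma^2v(R))$ for every continuous $F$. Under the assumption of (a), it is regular with $V=0$.

*Proof.* The density of $U$ is proportional to $\prod_{i=0}^\ell(u_{i+1}-u_i)^{d_i-1}$. Hence, at $u_i=F(Y_{ji})$, the likelihood ratio of $F_t$ to $F$ is

$$\prod_{i=1}^\ell(1+tG'(u_i))\prod_{i=0}^\ell(1+tG[u_i,u_{i+1}])^{d_i-1}.$$

This is a polynomial in $t$ with bounded coefficients. Its score at $t=0$ is

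$$S_G(u)=\sum_{i=1}^\ell G'(u_i)+\sum_{i=0}^\ell(d_i-1)G[u_i,u_{i+1}],$$

and differentiating its logarithm twice shows that $E\,S_G^2=I(G)$.

Let $b=\ell^{-1}\sum_ib_{r_i}$, let $B$ be its distribution function, and put

$$\xi_x(u)=\frac1{b(x)}\Big(\frac1\ell\sum_i\mathbf 1\{u_i\le x\}-B(x)\Big).$$

Under $F_t$ the mean of $\xi_x$ is $[B(x+tG(x))-B(x)]/b(x)$, so $E[\xi_xS_G]=G(x)$. Let $\mathcal S$ be the $L^2$ closure of the scores, and let $\Psi$ be the projection of $\xi_\alpha$ on $\mathcal S$. Then $\sigma^2v(R)/m=E\Psi^2<\infty$. The $\alpha$ quantile of $F_t$ has derivative $-G(\alpha)/f(q)$ at $t=0$, so its efficient influence function is $-\Psi/f(q)$. Part (a) now follows from the convolution and local asymptotic minimax theorems for a linear tangent space (van der Vaart, 1998, Theorems 25.20 and 25.21).

For (b) we may take $F$ uniform. Let $\widehat H$ be the empirical distribution function of all $k\ell$ reported values, and put $\widehat F=B^{-1}(\widehat H)$. Uniformly on compact subsets of $(0,1)$,

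$$\widehat F(x)-x=k^{-1}\sum_j\xi_x(Y_j)+O_p(k^{-1}).$$

Let $\chi$ be smooth with compact support in $\{0<u_1<\dots<u_\ell<1\}$. A Taylor expansion, followed by projection of a V-statistic with bounded kernel, gives

$$T_\chi:=\frac1k\sum_j\chi(\widehat F(Y_{j1}),\dots,\widehat F(Y_{j\ell}))-E\chi(U)=\frac1k\sum_j\zeta_\chi(Y_j)+o_p(k^{-1/2}),$$

where $\zeta_\chi(u)=\chi(u)-E\chi(U)+\sum_iE[\partial_i\chi(U)\,\xi_{U_i}(u)]$.

We claim that $\xi_\alpha-\Psi$ lies in the closure of the linear space $\{\zeta_\chi\}$. It suffices to show that every mean zero $\eta\in L^2$ orthogonal to this space belongs to $\mathcal S$. Put $G(x)=E[\eta\xi_x]$ for $0<x<1$, and $G(0)=G(1)=0$. Then $bG$ tends to zero at both ends of $(0,1)$, and

$$(bG)'(x)=\ell^{-1}\sum_ib_{r_i}(x)E[\eta\mid U_i=x]=:b(x)\bar\eta(x),\qquad\int\bar\eta^2b\le E\eta^2.$$

Integration by parts gives $0=E[\eta\zeta_\chi]=E[\chi(\eta-S_G)]$ for every $\chi$. Thus $\eta=S_G$, and it remains to approximate $G$ by functions in $C_c^\infty(0,1)$.

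Near 0 we have $b(x)\asymp x^{r_1-1}$ and $|b'(x)|\le Cb(x)/x$, with similar bounds near 1. Hardy's inequality applied to $bG$ at each end shows that

$$\|G\|_*^2:=\int_0^1\Big(G'(x)^2+\frac{G(x)^2}{x^2(1-x)^2}\Big)b(x)\,dx<\infty.$$

By cutting off and mollifying, $C_c^\infty(0,1)$ is dense for this norm. Moreover $E\,S_H^2\le C\|H\|_*^2$ for all $H$. This is immediate for the derivative terms and the end cells. For the inner cells it follows from (3), since $b_j\le Cb$ when $r_1\le j\le r_\ell$. Hence $S_G\in\mathcal S$, proving the claim.

The quantile of $\widehat F$ at level $\alpha+T_\chi$, with the level truncated to $[1/k,1]$, is rank-based. By asymptotic equicontinuity of the empirical process it equals

$$\alpha-k^{-1}\sum_j(\xi_\alpha-\zeta_\chi)(Y_j)+o_p(k^{-1/2}).$$

Choose $\chi_s$ with $\zeta_{\chi_s}\to\xi_\alpha-\Psi$, and let $s$ increase sufficiently slowly with $k$. The resulting estimator has influence function $-\Psi$, which proves (b). □

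## 3 Large subsamples; first order theory

We now let $m\to\infty$ with $\ell$ and $\alpha$ fixed. Positive constants $c,C$ may depend on $\ell$ and $\alpha$. Write $\phi,\Phi$ for the standard normal density and distribution function, and put

$$N=\sigma\sqrt m,\quad\tau=\frac{r_1-\alpha m}N,\quad\phi_\tau(z)=\phi(z-\tau),\quad Z_i=\frac{m(U_i-\alpha)}N,\quad D_i=N(Z_{i+1}-Z_i).$$

With $h(z)=G(\alpha+Nz/m)$, definition (2) becomes

$$v(R)=\sup_h\frac{h(0)^2}{\mathcal E(h)},\qquad\mathcal E(h)=\frac{\sigma^2}mI(G)=\mathcal E_0(h)+\int h^2d\kappa,\tag{4}$$

where

$$\mathcal E_0(h)=\sum_{i=1}^\ell E\,h'(Z_i)^2+\sum_{i=1}^{\ell-1}(d_i-1)E\,h[Z_i,Z_{i+1}]^2$$

and the measure $\kappa$ collects the two end cells:

$$\int h^2d\kappa=\frac{\sigma^2}mE\left[\frac{(d_0-1)h(Z_1)^2}{U_1^2}+\frac{(d_\ell-1)h(Z_\ell)^2}{(1-U_\ell)^2}\right].$$

Lower bounds will come from the following experiment. Place one observation at $\alpha$ and draw the other $m-1$ uniformly. If the point at $\alpha$ is reported, leave it there. Otherwise move it to an endpoint of its cell, with probabilities that make its expected position $\alpha$. Let $\Theta$ be its final position on the $z$ scale.

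**LEMMA 1.** For every design and every $h\neq0$ as in (4),

$$v(R)-1\ge\frac{(h(0)-Eh(\Theta))^2}{\mathcal E(h)}\ge2(h(0)-Eh(\Theta))-\mathcal E(h).$$

*Proof.* Let $G_0(u)=\min(u,\alpha)-\alpha u$, so that $\int G_0'G'=G(\alpha)$ and $I(G_0)\le m\sigma^2$. Write $I(\cdot,\cdot)$ for the bilinear form of $I$. Conditioning on $U$ shows that $mG(\alpha)-I(G_0,G)$ is the expected sum over cells of $d_i-1$ times the covariance of $G_0'$ and $G'$ within the cell. Only the cell $(u,u')$ containing $\alpha$ contributes, and its covariance is

$$\frac1{u'-u}\left[G(\alpha)-\frac{u'-\alpha}{u'-u}G(u)-\frac{\alpha-u}{u'-u}G(u')\right].$$

Multiplying the density of $U$ by $(d_i-1)/(m(u'-u))$ gives the density of the reported values in the experiment above, on the event that $\alpha$ lies inside cell $i$. Hence $I(G_0,G)=mEh(\Theta)$.

Now $\sigma^2v(R)\ge2H(\alpha)-I(H)/m$ for every $H$. Taking $H=G_0+t\sigma^2G$ gives

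$$v(R)-1\ge2t(h(0)-Eh(\Theta))-t^2\mathcal E(h).$$

Maximizing over $t$, and comparing with $t=1$, completes the proof. □

We record four elementary facts. The first holds for all designs.

(F1) On $[-1,1]$, the densities of $\kappa$ and of all uniform order statistics on the $z$ scale are at most $C$. On the same interval, the law of $\Theta$ consists of an atom of size $O(1/N)$ at 0 and a density bounded by $C$.

This holds because binomial probabilities with parameter near $\alpha$ are $O(m^{-1/2})$. For $\Theta$, note that the point can move only to 0, to 1, or to one of at most $2\ell$ specified order statistics of the other observations.

Call a design *clustered* if $r_\ell-r_1\le\sqrt m/\log^2m$ and $|\tau|\le\log m$. The following hold uniformly over clustered designs and $|z|\le2\log m$.

(F2) The densities of $Z_1,\dots,Z_\ell$ and of $\kappa$ are $(1+o(1))\phi_\tau(z)$.

(F3) For $1\le i<\ell$, the conditional density of $D_i$ given $Z_i=z$ is $(1+o(1))y^{d_i-1}e^{-y}/(d_i-1)!$ on $0<y\le2\sqrt m/\log^2m$.

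(F4) $\Theta-\tau\xrightarrow{d}\mathcal N(0,1)$.

Stirling's formula gives (F2). For (F3), given $U_i=u$, the variable $D_i/(m(1-u))$ is $\mathrm{Beta}(d_i,m+1-r_{i+1})$, and the logarithm of the ratio of the two densities is $O((d_i+y)\log m/\sqrt m)$. For (F4), with probability tending to 1 the point at $\alpha$ lies in an end cell and moves to the nearest reported value. That value is the order statistic of rank $r_1-1$ or $r_\ell$ of the other observations, and these differ by $o_p(1)$ on the $z$ scale.

**THEOREM 2.** If $r_1=\alpha m+o(\sqrt m)$ and $L=r_\ell-r_1+1$ is fixed, then

$$\lim_{m\to\infty}v(R)=\int_0^1\frac{dx}{\sqrt{1-x^{2L}}}.$$

*Proof.* Passing to subsequences, we may assume that the inner gaps are constant. Put $\mathcal E_\infty(h)=\int(Lh'^2+h^2)\phi$ and $v_\infty=\sup h(0)^2/\mathcal E_\infty(h)$. For $h\in C_c^\infty$, bounded convergence gives $\mathcal E(h)\to\mathcal E_\infty(h)$. These functions are dense in the Gaussian Sobolev space, so $\liminf v(R)\ge v_\infty$.

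Conversely, let $\mathcal E(h_m)=1$. By (F2), $h_m$ and $h_m'$ are locally bounded in $L^2$. Along a subsequence, $h_m\to h$ locally uniformly and $h_m'\to h'$ locally weakly. The functions $(z,y)\mapsto h_m[z,z+y/N]$ then converge weakly to $h'(z)$ in $L^2$ of every bounded rectangle. By (F2), (F3) and weak lower semicontinuity, $\mathcal E_\infty(h)\le1$. Hence $\limsup v(R)\le v_\infty$.

If $h$ has coefficients $c_j$ in the orthonormal Hermite basis, then $\mathcal E_\infty(h)=\sum(1+Lj)c_j^2$. The odd basis polynomials vanish at 0, and the one of degree $2i$ has squared value $w_i=\binom{2i}i4^{-i}$ there. Thus $v_\infty=\sum_{i\ge0}w_i/(1+2Li)$. Since $\sum w_ix^i=(1-x)^{-1/2}$, this is the stated integral. □

For $L=1,2,3$ the limits are approximately $1.571$, $1.311$ and $1.214$. They do not depend on whether the ranks between $r_1$ and $r_\ell$ are reported.

**EXAMPLE 1.** Take $\alpha=1/2$. Suppose that each subsample reports its quantiles at fixed levels including $1/2$, the nearest other levels being $1/2\pm\Delta$. Then $\Theta\xrightarrow{d}\mathcal N(0,1)$, and for $h\in C_c^\infty$ we have $\mathcal E(h)\to\int(h'^2+ah^2)\phi$ with $a=1/(2\Delta)$. Lemma 1 and the Hermite expansion give

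$$\liminf v(R)\ge1+\sum_{i\ge1}\frac{w_i}{a+2i}=1-\frac1a+\int_0^1\frac{x^{a-1}dx}{\sqrt{1-x^2}}.$$

This is $3/2$ for the five-number summary, and $4/5+3\pi/16\approx1.389$ for the nine deciles. Both exceed the value $1.311$ for the two middle observations. ◇

Theorem 2 suggests that two order statistics with a slowly growing gap lose nothing to first order. We prove this with $k$ and $m$ growing together.

**THEOREM 3.** Let $k,m\to\infty$ and $R=\{r,r+d\}$, where $r=\lceil\alpha m\rceil$ and

$$d\to\infty,\qquad d/\sqrt m\to0,\qquad kd/\sqrt m\to\infty.$$

Then there is a rank-based estimator such that $\sqrt n\,(F(\widetilde q_n)-F(\widehat q_n))\xrightarrow{p}0$ for every continuous $F$. If $F'(q)>0$, then also $\sqrt n(\widetilde q_n-\widehat q_n)\xrightarrow{p}0$.

The choice $d=\lceil\sqrt m/\min(k,m)^{1/4}\rceil$ satisfies these conditions for all $k,m\to\infty$.

*Proof.* Take $F$ uniform. Let $B$ now be the distribution function of $U_1$, and put

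$$V_j=B(Y_{j1}),\qquad V_j'=B(Y_{j2}),\qquad\delta=d/N,\qquad J(t)=\phi(\Phi^{-1}(t)).$$

The $V_j$ are independent and uniform. The density of $Z_1$ converges uniformly to $\phi$, and $D_1/d\to1$ in $L^2$. Therefore

$$(V_j'-V_j)/\delta-J(V_j)\to0\quad\text{in }L^2.\tag{5}$$

The local limit theorem for the binomial distribution gives, boundedly for $0<t<1$,

$$\delta^{-1}P(V_j<t\le V_j')=\delta^{-1}P\big(r\le\mathrm{Bin}(m,B^{-1}(t))<r+d\big)\to J(t).\tag{6}$$

For an integer $a\ge1$, average the kernel

$$\delta^{-1}\mathbf 1\{V_{j_0}<\max(V_{j_1},\dots,V_{j_a})\le V'_{j_0}\}$$

over all distinct $j_0,\dots,j_a$, and subtract its known expectation. The resulting U-statistic $T_a$ depends only on the ordering of the reported values. Its kernel has second moment $O(1/\delta)$. By the decomposition of Hoeffding (1948), $T_a$ differs from its linear projection by a term of variance $O(1/(k^2\delta))=o(1/k)$.

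Put $w(t)=at^{a-1}$. The conditional mean of the kernel given subsample $j_0$ is $((V'_{j_0})^a-V_{j_0}^a)/\delta$. By (5), this is $w(V_{j_0})J(V_{j_0})+o(1)$ in $L^2$. The conditional mean given $V_{j_1}=t$ is

$$\delta^{-1}E\big[((V')^{a-1}-V^{a-1});\,V\ge t\big]+\delta^{-1}E\big[(V')^{a-1};\,V<t\le V'\big].$$

By (5) and (6), this converges in $L^2(dt)$ to $\int_t^1(a-1)s^{a-2}J(s)\,ds+t^{a-1}J(t)$. In the second term, replacing $(V')^{a-1}$ by $t^{a-1}$ causes a bounded error whose integral is $O(E(V'-V)^2/\delta)=O(\delta)$.

Adding the $a+1$ conditional means and integrating by parts, we obtain

$$T_a=\frac1k\sum_j\Big(\mathcal Aw(V_j)-\int_0^1\mathcal Aw\Big)+o_p(k^{-1/2}),\qquad\mathcal Aw(t)=w(t)J(t)+\int_t^1w\,\Phi^{-1}.\tag{7}$$

Linear combinations of the $T_a$ give (7) for every polynomial $w$.

The operator $\mathcal A$ is bounded in the supremum norm, and $(\mathcal Aw)'=(wJ^2)'/J$. Suppose that $\eta'\in C_c^\infty(0,1)$ and $\int\eta\,\Phi^{-1}=0$, so that $\int\eta'J=0$. Then $w(t)=J(t)^{-2}\int_0^t\eta'J$ is smooth with compact support, and $\mathcal Aw-\eta$ is constant. By Weierstrass's theorem, the centred functions in (7) can therefore approximate every element of $L^2(0,1)$ orthogonal to 1 and $\Phi^{-1}$. One such element is

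$$\eta_*(t)=\mathbf 1\{t\le1/2\}-1/2+\phi(0)\Phi^{-1}(t).$$

Letting the polynomial change sufficiently slowly, we obtain a statistic $T$, depending only on the ordering, with $T=k^{-1}\sum_j\eta_*(V_j)+o_p(k^{-1/2})$.

Let $\widetilde q_n$ be the empirical quantile of $Y_{11},\dots,Y_{k1}$ at level $B(\alpha)+T$, truncated as before. Since $B(\alpha)\to1/2$, equicontinuity of the uniform empirical process gives

$$B(\widetilde q_n)-B(\alpha)=\phi(0)k^{-1}\sum_j\Phi^{-1}(V_j)+o_p(k^{-1/2}).$$

Hence $\sqrt n(\widetilde q_n-\alpha)=\sigma k^{-1/2}\sum_j\Phi^{-1}(V_j)+o_p(1)$.

By the representation of Bahadur (1966), $\Phi^{-1}(V_j)$ differs by $o_p(1)$ from $N^{-1}\sum(\alpha-\mathbf 1\{X_i\le\alpha\})$, summed over subsample $j$. Both variables have mean 0, variance 1 and a standard normal limit. Their squares are thus uniformly integrable, and their difference tends to 0 in $L^2$. Summing over the independent subsamples gives

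$$\sqrt n(\widetilde q_n-\alpha)=n^{-1/2}\sum_{i=1}^n(\alpha-\mathbf 1\{X_i\le\alpha\})+o_p(1),$$

which is the representation of $\widehat q_n$. The last assertion follows by inverting $F$ near $q$. □

## 4 Choosing the ranks; second order theory

So far a wider gap has always helped. However, a spacing of $d$ ranks has length close to $d/m$ on the probability scale. It hardly detects a perturbation $G$ with period $d/m$, because $G[U_i,U_{i+1}]$ is then nearly zero. Such perturbations have to be detected by a shorter gap, which has undetected periods of its own. The next theorem gives the best compromise.

Write $p=\ell-1$, and let $e_1\le\dots\le e_p$ be the inner gaps $d_1,\dots,d_{\ell-1}$ in increasing order.

**THEOREM 4.** Fix $\ell\ge2$ and $\alpha\in(0,1)$, and define

$$\rho_m=\left(\frac{32\pi(2\ell-1)^2(\log2)^2}{(\ell+1)^2}\cdot\frac{\alpha(1-\alpha)\,m}{\log^2m}\right)^{1/(2\ell-1)}.$$

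Then, as $m\to\infty$,

$$\min_{|R|=\ell}v(R)-1\sim\frac{(2\ell-1)\log2}{(\ell+1)\,\rho_m^{\ell-1}}.\tag{8}$$

For a sequence of designs, $v(R)-1$ is asymptotic to the right side of (8) if and only if

$$r_1=\alpha m+o(\sqrt m)\qquad\text{and}\qquad e_i\sim(\ell+1)\rho_m^{\,i}\quad(i=1,\dots,\ell-1).\tag{9}$$

For the median with $\ell=2$, the best gap is asymptotically about $6.88\,(m/\log^2m)^{1/3}$, and the excess variance is about $0.302\,(\log^2m/m)^{1/3}$. For $\ell=3,4,\dots$ the exponent in the excess variance becomes $2/5,3/7,\dots$.

We first set up a Fourier description of $\mathcal E_0$. Put $\gamma=1/(2\ell-1)$, $e_0=\ell+1$ and $t_i=e_i/e_{i-1}$. Call a sequence of designs *geometric* if $|\tau|\le\log m$ and $t_i=m^{\gamma+o(1)}$ for each $i$. Such designs are eventually clustered, since $p\gamma<1/2$. With $\Gamma_i$ a gamma variable of shape $e_i$ and scale 1, define

$$P_h(z)=\ell h'(z)^2+\sum_{i=1}^p(e_i-1)E\big(h[z,z+\Gamma_i/N]^2;\ \Gamma_i\le2e_i\big).$$

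For geometric sequences, (F2) and (F3) give, uniformly in $h$,

$$\int_{|z|\le2\log m}P_h\phi_\tau\le(1+o(1))\mathcal E_0(h),\tag{10}$$

$$\mathcal E_0(h)\le(1+o(1))\phi(0)\int P_h\quad\text{if $h$ is supported in }[-1,1].\tag{11}$$

For (11), note that the event $D_i>2d_i$ has probability at most $e^{-d_i/4}$, and that on it $(d_i-1)h[Z_i,Z_{i+1}]^2\le N\int h'^2$.

The truncation of $\Gamma_i$ in $\int P_h$ is likewise negligible. So if $h'\in L^2(\mathbb R)$ and $g(x)=h(x/N)$, Plancherel's theorem gives, uniformly in $h$,

$$\int P_h=(1+o(1))\frac N{2\pi}\int\Lambda(\omega)\frac{|\widehat{g'}(\omega)|^2}{\omega^2}\,d\omega,\qquad\Lambda(\omega)=\ell\omega^2+\sum_{i=1}^p\lambda_i(\omega),\tag{12}$$

where $\lambda_i(\omega)=(e_i-1)E(|e^{\mathrm i\omega\Gamma_i}-1|^2/\Gamma_i^2)$.

**LEMMA 2.** Consider a geometric sequence, and let $1\le T=m^{o(1)}$. For large $m$, we have $\Lambda(\omega)\ge ce_p\omega^2$ when $|\omega|\le1/e_p$, and $\Lambda(\omega)\ge cT^2/(t_pe_p)$ when $|\omega|\ge T/e_p$. Moreover,

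$$\frac1{2\pi}\int_{|\omega|\ge T/e_p}\frac{d\omega}{\Lambda(\omega)}\sim K:=\frac1{4\pi}\sum_{i=1}^p\sqrt{t_i}\,\log t_i.$$

*Proof.* Put $a=e_i-2$ and $\theta=\arctan\omega$, and let $\Gamma$ be gamma with shape $a$. Then

$$\lambda_i(\omega)=\frac2aE(1-\cos\omega\Gamma)=\frac2a\left(1-(1+\omega^2)^{-a/2}\cos a\theta\right).\tag{13}$$

The first expression shows that $\lambda_i\le4/a$, that $\lambda_i\ge ce_i\omega^2$ for $e_i|\omega|\le1$, and that $\lambda_i\sim e_i\omega^2$ when $e_i\omega\to0$.

Divide $[1/e_p,\infty)$ into bands, band 1 being $[1/e_1,\infty)$ and band $i\ge2$ being $[1/e_i,1/e_{i-1}]$. On band $i$ we have $\Lambda\ge ce_{i-1}\omega^2\ge c/(t_ie_i)$. The pointwise bounds follow, because $t_pe_p/(t_ie_i)$ exceeds a positive power of $m$ for $i<p$.

Let $S=\sqrt{\log m}$. The part of band $i$ where $e_i\omega>\sqrt{t_i}/S$ contributes $O(S\sqrt{t_i})=o(K)$ to the integral. On the rest of the band, $a\omega^2\to0$, and (13) gives uniformly

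$$\ell\omega^2+\sum_{j\le i}\lambda_j(\omega)=(1+o(1))\left(e_{i-1}\theta^2+\frac2a(1-\cos a\theta)\right).\tag{14}$$

For $i\ge2$ the first term on the right comes from $\lambda_{i-1}$. For $i=1$ it comes from $\ell\omega^2$ and from $(2/a)(1-(1+\omega^2)^{-a/2})\sim\omega^2$, which explains the choice $e_0=\ell+1$.

For a constant $A>0$ with $aA\to0$, integration over one period gives

$$\int\frac{d\theta}{A+(2/a)(1-\cos a\theta)}=\frac{2\pi}{a\sqrt{A(A+4/a)}}\sim\frac\pi{\sqrt{aA}}.$$

On the period $|a\theta-2\pi j|\le\pi$, $j\ge1$, bound $e_{i-1}\theta^2$ by its values at the endpoints. The integral of the reciprocal of (14) over this period then lies between $(1+o(1))\sqrt{t_i}/(2j+1)$ and $(1+o(1))\sqrt{t_i}/(2j-1)$. The initial piece of the band, where $a\theta\le\pi$, contributes $O(1)$. Summing over $j$ up to order $\sqrt{t_i}/S$ gives $(\frac14+o(1))\sqrt{t_i}\log t_i$. Dropping the $\lambda_j$ with $j>i$ only increases the integrand, so counting both signs of $\omega$ proves the upper bound.

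For the lower bound, fix a small $\delta>0$ and keep only $m^\delta\le e_i\omega\le\sqrt{t_i}/S$. There the omitted terms are $O(1/e_{i+1})=o(e_{i-1}\omega^2)$, since $t_i/t_{i+1}=m^{o(1)}$. The same sum is now $(\frac14+o(1))\sqrt{t_i}(\log t_i-2\delta\log m)$. Letting $\delta\downarrow0$ completes the proof. □

Slowly varying perturbations will contribute through

$$\beta(\tau)=\int\frac{(\Phi(z-\tau)-\mathbf 1\{z>0\})^2}{\phi_\tau(z)}\,dz=\sup_h\left\{2\Big(h(0)-\int h\phi_\tau\Big)-\int h'^2\phi_\tau\right\}.\tag{15}$$

The equality follows from $h(0)-\int h\phi_\tau=\int h'(z)(\Phi(z-\tau)-\mathbf 1\{z>0\})\,dz$. The supremum may be restricted to $h\in C_c^\infty$ that are constant near 0, since their derivatives are dense in $L^2(\phi_\tau)$.

We have $\beta'(\tau)=(2\Phi(\tau)-1)/\phi(\tau)$, so $\beta$ has its unique minimum at 0. The Hermite expansion gives $\beta(0)=\sum_{i\ge1}w_i/(2i)=\log2$. For $\tau=\pm\infty$ we put $\phi_\tau=0$ and $\beta(\tau)=\infty$, in agreement with the supremum in (15).

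*Proof of Theorem 4.* Put

$$A_1=\frac{\log2}{e_p},\qquad A_2=\frac K{N\phi(0)},\qquad a_m=\frac{\log2}{(\ell+1)\rho_m^p},\qquad x_i=\frac{t_i}{\rho_m}.$$

For a geometric sequence, $\log t_i\sim\gamma\log m$, and the definition of $\rho_m$ gives

$$A_1=a_m\prod_{i=1}^px_i^{-1},\qquad A_2\sim2a_m\sum_{i=1}^p\sqrt{x_i}.\tag{16}$$

*Step 1: the upper bound under (9).* Here $\tau\to0$, every $x_i\to1$, and $\rho_me_p^2=o(m)$. Take any $h$ and write $\mathcal E_0=\mathcal E_0(h)$. All estimates in this step are uniform in $h$. Let $\|\cdot\|$ be the norm of $L^2(\phi_\tau)$ on $|z|\le\log m$. We first show that

$$\sup_{0\le y\le2e_p}\|h(\cdot+y/N)-h\|^2\le C\rho_me_p\mathcal E_0/m=o(\mathcal E_0/e_p).\tag{17}$$

By (10), for each $i$ there is a $y_i\in[e_i/2,2e_i]$ with

$$\int_{|z|\le2\log m}(h(z+y_i/N)-h(z))^2\phi_\tau(z)\,dz\le Ce_i\mathcal E_0/m.$$

Successive division gives $y=\sum_{i=1}^pn_iy_i+y_0$, with $0\le y_0<y_1$ and nonnegative integers $n_p\le4$ and $n_i\le C\rho_m$ for $i<p$. A shift by at most $2e_p/N$ changes $\phi_\tau$ by a factor $1+o(1)$ on our range. Use the triangle inequality, with the $h'^2$ term of (10) for the shift by $y_0/N$. This bounds the norm in (17) by $C(\sum n_i\sqrt{e_i}+e_1)(\mathcal E_0/m)^{1/2}$. Since $\sum n_i\sqrt{e_i}+e_1\le C\sqrt{\rho_me_p}$, (17) follows.

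Let $\xi$ be uniform on $[0,\Gamma_p]$, with $\Gamma_p$ conditioned to be at most $2e_p$, and put $\bar h(z)=Eh(z+\xi/N)$. Then $\bar h'(z)$ is the conditional mean of $h[z,z+\Gamma_p/N]$, so

$$e_p\bar h'^2\le(1+o(1))P_h.\tag{18}$$

Let $\bar\kappa$ be $\kappa$ restricted to $|z|\le\log m$ and normalized to have mass 1. Write

$$h(0)-\int h\,d\bar\kappa=\big[h(0)-\bar h(0)\big]+\Big[\bar h(0)-\int\bar h\,d\bar\kappa\Big]+\int(\bar h-h)\,d\bar\kappa.\tag{19}$$

Fix $\epsilon\in(0,1)$. Let $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$ be the integrals of $P_h\phi_\tau$ over $|z|\le\epsilon$ and $\epsilon<|z|\le\log m$ respectively.

The last term of (19) is $o(\sqrt{A_1\mathcal E_0})$ by (17) and (F2). By (F2), (18) and the Cauchy–Schwarz inequality, the middle term is at most

$$(1+o(1))\int_{|z|\le\log m}|\bar h'(z)|\,|\Phi(z-\tau)-\mathbf 1\{z>0\}|\,dz\le(1+o(1))\sqrt{A_1\mathcal E_{\rm out}}+C\sqrt{\epsilon A_1\mathcal E_0}$$

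in absolute value.

For the first term, take a smooth $\chi$ with $0\le\chi\le1$, equal to 1 near 0 and supported in $[-\epsilon/2,\epsilon/2]$. Define $\widetilde h$ by $\widetilde h'=\chi h'$. Integration by parts gives

$$\widetilde h[z,z+s]=\chi(z+s)h[z,z+s]-\frac1s\int_0^s\chi'(z+u)(h(z+u)-h(z))\,du.$$

Together with (17), this yields

$$\Big(\int P_{\widetilde h}\Big)^{1/2}\le\big(\mathcal E_{\rm in}/\phi(\epsilon)\big)^{1/2}+o(\sqrt{\mathcal E_0}).$$

For large $m$, $h(0)-\bar h(0)=\widetilde h(0)-E\widetilde h(\xi/N)$. By (12) and the Cauchy–Schwarz inequality, its square is at most

$$\frac{1+o(1)}N\int P_{\widetilde h}\;\cdot\;\frac1{2\pi}\int\frac{|1-Ee^{\mathrm i\omega\xi}|^2}{\Lambda(\omega)}\,d\omega.$$

Now $|1-Ee^{\mathrm i\omega\xi}|\le\min\{2e_p|\omega|,\,1+C/(e_p|\omega|)\}$. Apply Lemma 2 with $T=1$ and with $T=\log m$. The ranges $e_p|\omega|\le1$, $1<e_p|\omega|\le\log m$ and $e_p|\omega|>\log m$ contribute at most $O(1)$, $o(K)$ and $(1+o(1))K$ to the last factor. Thus

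$$|h(0)-\bar h(0)|\le\big(A_2\mathcal E_{\rm in}\,\phi(0)/\phi(\epsilon)\big)^{1/2}+o(\sqrt{A_2\mathcal E_0}).$$

By (10), $\mathcal E_{\rm in}+\mathcal E_{\rm out}\le(1+o(1))\mathcal E_0$. Combining the three bounds and then letting $\epsilon\downarrow0$ gives

$$\Big(h(0)-\int h\,d\bar\kappa\Big)^2\le(1+o(1))(A_1+A_2)\mathcal E_0.$$

On the probability scale, $\kappa$ is a combination of the $\mathrm{Beta}(r_1-2,m+1-r_1)$ and $\mathrm{Beta}(r_\ell,m-1-r_\ell)$ laws, with total mass

$$\sigma^2(m-1)\left(\frac1{d_0-2}+\frac1{d_\ell-2}\right)=1+O(m^{-1/2}).$$

Its mass outside $|z|\le\log m$ is $o(1/m)$. Hence $(\int h\,d\bar\kappa)^2\le(1+O(m^{-1/2}))\int h^2d\kappa$. One more use of the Cauchy–Schwarz inequality, with (4) and (16), gives

$$v(R)-1\le O(m^{-1/2})+(1+o(1))(A_1+A_2)=(2\ell-1+o(1))a_m.\tag{20}$$

Designs satisfying (9) exist, so minimizing designs also satisfy $v(R)-1\le(2\ell-1+o(1))a_m$. In the remaining steps, consider any sequence satisfying this inequality. In particular, $v(R)-1\le m^{-p\gamma+o(1)}$.

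*Step 2: the sequence is geometric.* For $1\le w\le N/\log m$, take $h(z)=(1-N|z|/w)^+$. By (F1), $Eh(\Theta)\to0$, and the derivative terms and end cells contribute $O(N/w)$ to $\mathcal E(h)$.

By (3) and (F1), inner cell $i$ contributes at most $CNd_i/w$. It also contributes at most $CNw/d_i$. For $d_i\le2$ this follows from the first bound. For $d_i\ge3$, use

$$h[Z_i,Z_{i+1}]^2\le2N^2(h(Z_i)^2+h(Z_{i+1})^2)/D_i^2,$$

and note that the conditional mean of $D_i^{-2}$, given the value of either endpoint in $[-1,1]$, is at most $C/d_i^2$ by the beta moment formula. Therefore

$$\mathcal E(h)\le CN\Big(\frac1w+\sum_{i=1}^p\min\Big(\frac{e_i}w,\frac w{e_i}\Big)\Big).$$

Put $\bar e_0=1$ and $\bar e_i=\min(e_i,N/\log m)$ for $i\ge1$. With $w=(\bar e_{i-1}\bar e_i)^{1/2}$, Lemma 1 gives $v(R)-1\ge c(\bar e_i/\bar e_{i-1})^{1/2}/N$. Since $1-2p\gamma=\gamma$, each ratio $\bar e_i/\bar e_{i-1}$ is at most $m^{\gamma+o(1)}$. Thus $\bar e_p\le m^{p\gamma+o(1)}$, the truncation at $N/\log m$ is eventually inactive, and $t_i\le m^{\gamma+o(1)}$.

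Next take a fixed smooth $h$ with $0\le h\le1$ and $h(0)=1$. By (F1), its support can be made so short that $Eh(\Theta)\le1/2$ for large $m$. We have $\mathcal E(h)\le Ce_p$, so Lemma 1 forces $e_p\ge m^{p\gamma+o(1)}$. Hence $t_i=m^{\gamma+o(1)}$ for every $i$.

Finally, if $|\tau|>\log m$ along a subsequence, then $[Z_1,Z_\ell]$ meets the support of $h$ with probability at most $e^{-c\log^2m}$. This gives $\mathcal E(h)\to0$ and $v(R)\to\infty$, a contradiction.

*Step 3: the sharp lower bound.* Pass to a subsequence on which $\tau\to\tau_0\in[-\infty,\infty]$, and fix $0<\beta_*<\beta(\tau_0)$. Choose $h_1\in C_c^\infty$, constant on some $[-2\epsilon,2\epsilon]$ with $\epsilon<1$, for which the expression in braces in (15) exceeds $\beta_*$ at $\tau_0$. By (F2)–(F4),

$$Eh_1(\Theta)\to\int h_1\phi_{\tau_0},\qquad\mathcal E(h_1)/e_p\to\int h_1'^2\phi_{\tau_0}.$$

Let $g_0$ have Fourier transform $\mathbf 1\{|\omega|\ge T/e_p\}/\Lambda(\omega)$, and put $h_0(z)=g_0(Nz)$. By (12) and Lemma 2,

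$$h_0(0)\sim K,\qquad\int P_{h_0}\sim NK,\qquad\int h_0^2\le\frac{CKt_pe_p}{NT^2}.$$

Each of $t_pe_p/N$, $N/e_p$ and $K$ is $m^{\gamma/2+o(1)}$. We can therefore choose $T=m^{o(1)}$ so that $\int h_0^2$ is both $o(NK/e_p)$ and $o(K^2)$.

Put $h_2=\chi h_0$, with $\chi$ as in Step 1. Then $Eh_2(\Theta)=o(K)$ and $\int h_2^2d\kappa=o(NK)$ by (F1). Since

$$h_2[z,z+s]=\chi(z+s)h_0[z,z+s]+O(|h_0(z)|),$$

and similarly for derivatives, we have $\int P_{h_2}\le(1+o(1))NK$. Thus (11) gives $\mathcal E(h_2)\le(1+o(1))\phi(0)NK$.

Because $h_1$ is constant on a neighbourhood of the support of $h_2$, only the end cells and the events $D_i>2d_i$ contribute to the bilinear form $\mathcal E(h_1,h_2)$. Their contribution to $\mathcal E(h_1)$ is $O(1)$, so $\mathcal E(h_1,h_2)=O(\sqrt{NK})$.

Apply Lemma 1 to $h=h_1/e_p+h_2/(N\phi(0))$. The cross term is $O(\sqrt{A_2}/e_p)=o(1/e_p)$, and we obtain

$$v(R)-1\ge(1-o(1))\left(\beta_*/e_p+A_2\right).$$

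*Step 4: optimization.* By (16), the last bound says that

$$\frac{v(R)-1}{a_m}\ge(1-o(1))\left(\frac{\beta_*}{\log2}\prod_{i=1}^px_i^{-1}+2\sum_{i=1}^p\sqrt{x_i}\right).$$

Apply the arithmetic–geometric mean inequality to the $2p+1$ terms in parentheses, counting each $\sqrt{x_i}$ twice. Their sum is at least $(2\ell-1)(\beta_*/\log2)^\gamma$. The assumed upper bound now forces $\beta(\tau_0)\le\log2$, so $\tau_0=0$.

Letting $\beta_*\uparrow\log2$ shows that $v(R)-1\sim(2\ell-1)a_m$ and that $\prod x_i^{-1}+2\sum\sqrt{x_i}\to2\ell-1$. The latter forces every $x_i\to1$. The argument applies within every subsequence, so (8) and the necessity of (9) follow. Sufficiency follows from (20). □

## 5 Final observations

The estimators in Theorems 1(b) and 3 need no density estimate, and their limit laws carry over to the non-standard conditions considered by Knight and Bassett. Suppose that $F$ is continuous and $\sqrt n(F(q+t/c_n)-\alpha)\to\psi(t)$ for constants $c_n>0$, where $\psi$ is an increasing bijection of the real line. Inverting the limit for $F(\widetilde q_n)$ gives $c_n(\widetilde q_n-q)\xrightarrow{d}\psi^{-1}(W)$. Here $W$ is centred normal, with variance $\sigma^2v(R)$ in Theorem 1(b) and $\sigma^2$ in Theorem 3. In the second case this is the limit law of the full sample quantile.

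Theorems 2 and 4 describe the bound obtained by letting $k\to\infty$ first, in a model that places no restriction on the shape of $F$. They do not say how large $k$ must be for that bound to be approached, and only Theorem 3 covers arbitrary joint growth of $k$ and $m$. Our estimators also involve slowly growing approximations, for which we have given no finite sample tuning rule. Finally, all subsamples were required to report the same ranks. Varying the gaps between subsamples would break up the periodic perturbations behind (8), and we have not determined the best rate in that larger class of designs.

## References

Bahadur, R.R. (1966) A note on quantiles in large samples. *Annals of Mathematical Statistics.* **37**, 577-580.

Ghosh, K. and Tiwari, R.C. (2008) Estimating the distribution function using $k$-tuple ranked set samples. *Journal of Statistical Planning and Inference.* **138**, 929-949.

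Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics.* **19**, 293-325.

Huang, J. (1997) Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *Annals of Statistics.* **25**, 1036-1049.

Humbert, P., Le Bars, B., Bellet, A. and Arlot, S. (2023) One-shot federated conformal prediction. *International Conference on Machine Learning.* arXiv:2302.06322.

Knight, K. and Bassett, G.W. (n.d.) Second order improvements of sample quantiles using subsamples. (manuscript)

Minsker, S. and Strawn, N. (2017) Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.

Mosteller, F. (1946) On some useful "inefficient" statistics. *Annals of Mathematical Statistics.* **17**, 377-408.

Rousseeuw, P.J. and Bassett, G.W. (1990) The remedian: a robust averaging method for large data sets. *Journal of the American Statistical Association.* **85**, 97-104.

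van der Vaart, A.W. (1998) *Asymptotic Statistics.* Cambridge: Cambridge University Press.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019) Distributed inference for quantile regression processes. *Annals of Statistics.* **47**, 1634-1662.

Zheng, G. and Gastwirth, J.L. (2000) Where is the Fisher information in an ordered sample? *Statistica Sinica.* **10**, 1267-1280.
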